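# A square-root law for TriCG and its deflated variants with Gaussian right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Fan recently accelerated TriCG, a solver for symmetric quasi-definite (SQD) systems, by deflating large elliptic singular values and restarting the generalized Saunders–Simon–Yip (gSSY) process. We bound what such strategies can achieve in exact arithmetic when the right-hand side is a nondegenerate Gaussian vector with arbitrary mean. Let $E_j$ be the worst-case residual factor of $j$ MINRES steps on the Schur complement, each of which uses the same products and solves as a gSSY step. For every SQD matrix, with high probability, no iterate built from $j$ gSSY steps, restarted or not, has relative residual below $E_{j+3}^{1/2}$, up to a polynomial factor. After exact deflation, the bound holds for the remaining singular values. If the elliptic singular values are positive and distinct, plain TriCG attains the bound at all but the first and last few steps, up to a factor that is also polynomial in the inverse gap. In that case TriCG gives half as many residual digits as the Schur complement method, and deflating the $k$ largest triplets saves at most $k$ steps. Both conclusions hold up to an additive logarithmic number of digits.

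## 1 Introduction

This paper concerns the symmetric quasi-definite (SQD) system

$$
Kz=f,\qquad K=\begin{bmatrix}M&A\\A^\top&-N\end{bmatrix},\quad z=\begin{bmatrix}x\\y\end{bmatrix},\quad f=\begin{bmatrix}b\\c\end{bmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{m\times n}$ and symmetric positive definite $M$ and $N$. Exchanging the blocks if necessary, we assume $m\ge n$. The elliptic singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$ of $A$ are the singular values of $M^{-1/2}AN^{-1/2}$.

Montoison and Orban [12] built the solvers TriCG and TriMR on the generalized Saunders–Simon–Yip (gSSY) process, which originates in [16]. One step uses one product with each of $A$ and $A^\top$ and one solve with each of $M$ and $N$. Du and Fan [5] observed that many large elliptic singular values slow TriCG down. They proposed exact deflation, deflated restarting (TriCG-DR), and a variant for later right-hand sides (D-TriCG). They subsequently proved upper bounds of Chebyshev type for TriCG and TriMR [6]. These results leave open how far deflation and restarting can go on a given matrix.

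A natural benchmark is MINRES, preconditioned by $N$, for the Schur complement system

$$
(N+A^\top M^{-1}A)y=A^\top M^{-1}b-c,\qquad x=M^{-1}(b-Ay).\tag{1.2}
$$

Its steps use the same products and solves as gSSY steps. Its worst-case residual factor is [9]

$$
E_j=\min\Bigl\{\max_{1\le i\le n}|p(\sigma_i^2)|:\ \deg p\le j,\ p(-1)=1\Bigr\}.
$$

A factor of two between the iteration bounds for an augmented system and for its Schur complement is classical [7, 14]. That comparison gives no lower bound for TriCG, which has two starting vectors and can do much better than a scalar polynomial (Example 2). Matrix–vector lower bounds such as [4] concern specially constructed matrices. The closest work on arbitrary spectra is the analysis of randomized small-block Krylov methods for eigenspaces and low-rank approximation [3, 10, 11, 17]. Its estimates contain an eigenvalue gap raised to a power that grows with the size of the Krylov matrix. Comparing convergence rates requires prefactors whose degree is independent of that size.

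We prove such estimates in exact arithmetic for Gaussian $f$ with arbitrary mean. This includes any fixed right-hand side after a small random perturbation. The following statements hold with high probability, up to factors of fixed degree in the dimensions, $\sigma_1$, the ratio of $f$ to its noise level, and the inverse failure probability.

1. For every SQD matrix, $j$ gSSY steps cannot reduce the relative residual below $E_{j+3}^{1/2}$, however they are restarted. If the $k$ largest triplets are supplied for free, the same holds with their singular values omitted (Theorem 5). Undeflated MINRES on (1.2) reaches the *square* of that relative residual in $j+k+3$ steps (Corollary 6).
2. If the singular values are positive and distinct, and the factors may also depend on their inverse gap, the relative residual of plain TriCG is of order $E_j^{1/2}$ for $3\le j\le n-4$ (Theorem 7 and Corollary 8). The exponent $1/2$ is therefore sharp.
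3. For D-TriCG with any $k$ pairs of deflation vectors fixed in advance, the lower bound holds with at most $2k$ singular values omitted (Theorem 9).

The proofs rest on one estimate: the Lagrange basis for interpolation by *pairs* of polynomials with random data is bounded by roughly the square root of the ordinary Lagrange basis. Shao [17] used matrix polynomial interpolation for small-block Lanczos. Matrix polynomials whose determinant is the nodal polynomial are standard in rational interpolation (cf. [2]), and the conditioning argument is standard in smoothed analysis [15]. Our step of interpolating a square was suggested by a Pfaffian identity of Okada [13], although the identity itself is not needed.

Section 2 puts the iterates in polynomial form, and Section 3 proves the interpolation estimate. Sections 4 and 5 give the lower and upper bounds. Section 6 treats multiple right-hand sides. Examples and concluding remarks follow in Sections 7 and 8.

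*Notation.* We write $\mu_i=\sigma_i^2$, $\kappa_k=(1+\mu_{k+1})^{1/2}$, and $\kappa=\kappa_0$. For a nonempty index set $\mathcal I$, the number $E_j(\mathcal I)$ is defined like $E_j$, with the maximum over $i\in\mathcal I$. We put $E_j^{(k)}=E_j(\{k+1,\dots,n\})$. The space $\mathbb P_t^2$ consists of columns of two real polynomials of degree at most $t$. Norms are Euclidean, and $0<\eta<1$ is a failure probability. An index set $S$ is *simple* if the $\mu_i$, $i\in S$, are distinct. For such a set,

$$
\chi_S(\lambda)=\prod_{i\in S}(\lambda-\mu_i),\qquad p_S(\lambda)=\frac{\chi_S(\lambda)}{\chi_S(-1)},\qquad \ell_i^S(\lambda)=\frac{\chi_S(\lambda)}{(\lambda-\mu_i)\chi_S'(\mu_i)}.
$$

## 2 The gSSY spaces and the Schur complement

Let $H=\operatorname{diag}(M,N)$. Our assumption on the right-hand side is:

**(G)** The vector $f$ is Gaussian, with arbitrary mean and covariance at least $\delta^2H$, where $\delta>0$.

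Put $\omega=\max\{1,\ f^\top H^{-1}f/\delta^2\}$. For zero mean and covariance $\delta^2H$, this is typically about $m+n$.

The elliptic SVD [1] is $A=M\widetilde U\Sigma\widetilde V^\top N$, with $\widetilde U^\top M\widetilde U=I$ and $\widetilde V^\top N\widetilde V=I$. Congruence by $\operatorname{diag}(\widetilde U,\widetilde V)$ preserves all the methods considered, and turns the $H^{-1}$-norm of a residual into its Euclidean norm. We therefore assume from now on that

$$
M=I,\qquad N=I,\qquad A=\Sigma.
$$

Then $\|K\|=\kappa$, and the covariance in (G) is at least $\delta^2I$. We denote the relative residual by $\varrho(z)=\|f-Kz\|/\|f\|$.

Starting from $\mathcal U_0=\{0\}$ and $\mathcal V_0=\{0\}$, define the nested spaces

$$
\mathcal U_{j+1}=\operatorname{span}\{b\}+A\mathcal V_j,\qquad \mathcal V_{j+1}=\operatorname{span}\{c\}+A^\top\mathcal U_j,\qquad \mathcal W_j(f)=\mathcal U_j\times\mathcal V_j.
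$$

Barring breakdown, the gSSY process generates bases of these spaces. The TriMR iterate $z_j^{\rm MR}$ minimizes $\varrho$ on $\mathcal W_j(f)$, and the TriCG iterate $z_j^{\rm CG}$ is the Galerkin solution there. Du and Fan [6, Theorem 4.1] proved that $\|K^{-1}f-z_j^{\rm CG}\|\le\|f-Kz_j^{\rm MR}\|$. Hence

$$
\varrho(z_j^{\rm CG})\le\kappa\,\varrho(z_j^{\rm MR}).\tag{2.1}
$$

After a total of $j$ steps, the TriCG-DR iterate also lies in $\mathcal W_j(f)$. Indeed, by induction, the newest pair of basis vectors lies in $\mathcal W_{j+1}(f)$, and the other pairs lie in $\mathcal W_j(f)$. A restart keeps the newest pair and takes linear combinations of the others. Only the others enter the iterate. This argument does not depend on when one restarts or which combinations are kept.

Let $\mathcal Z_k$ consist of the vectors $(x,y)$ with $x$ and $y$ supported on their first $k$ entries. Exact deflation of the $k$ largest triplets [5, Section 3] produces iterates in $\mathcal Z_k+\mathcal W_j(f)$.

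For any $z=(x,y)$ with residual $f-Kz=(r^x,r^y)$, put

$$
s(y)=c-A^\top b+(I+A^\top A)y=r^y-A^\top r^x.
$$

The Cauchy–Schwarz inequality gives

$$
s_i(y)^2\le(1+\mu_i)\bigl((r_i^x)^2+(r_i^y)^2\bigr).\tag{2.2}
$$

If $x=b-Ay$, the residual is $(0,s(y))$. Thus the $j$th MINRES iterate $z_j^{\rm S}$ for (1.2) satisfies

$$
\|f-Kz_j^{\rm S}\|^2=\min_{\deg p\le j,\ p(-1)=1}\ \sum_{i=1}^np(\mu_i)^2(c_i-\sigma_ib_i)^2.\tag{2.3}
$$

To describe $\mathcal W_j(f)$ in the same way, set

$$
h_i=\begin{bmatrix}c_i\\b_i\end{bmatrix},\quad D_i=\begin{bmatrix}1&0\\0&\sigma_i\end{bmatrix},\quad w_i=D_ih_i,\quad \xi=\begin{bmatrix}1\\-1\end{bmatrix},\quad R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

**Proposition 1.**

(a) If $y\in\mathcal V_j$, there is $q\in\mathbb P^2_{\lceil j/2\rceil}$ with $q(-1)=\xi$ and $s_i(y)=w_i^\top q(\mu_i)$ for all $i$.

(b) If $q\in\mathbb P_t^2$ and $q(-1)=\xi$, there is $z\in\mathcal W_{2t+1}(f)$ with $\|f-Kz\|^2=\sum_i(w_i^\top q(\mu_i))^2$.

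*Proof.* The vectors of $\mathcal V_j$ are those with $y_i=\alpha(\mu_i)c_i+\beta(\mu_i)\sigma_ib_i$, where $\deg\alpha<\lceil j/2\rceil$ and $\deg\beta<\lfloor j/2\rfloor$. For these vectors, $s_i(y)=w_i^\top q(\mu_i)$ with

$$
q(\lambda)=\xi+(1+\lambda)\begin{bmatrix}\alpha(\lambda)\\\beta(\lambda)\end{bmatrix}.
$$

This proves (a). Every $q$ in (b) arises from some $y\in\mathcal V_{2t}$, and we take $x=b-Ay\in\mathcal U_{2t+1}$. ∎

## 3 Interpolation by pairs of polynomials

We first select interpolation nodes by the classical argument for Fekete points.

**Lemma 2.** Let $d\ge1$ and $E_d(\mathcal I)>0$. There are simple sets $S\subset T\subseteq\mathcal I$, of sizes $d$ and $d+1$, such that

$$
\max_{\nu\in\mathcal I}|p_S(\mu_\nu)|\le(d+1)E_d(\mathcal I),\qquad \max_{i\in T}|\ell_i^T(-1)|\le\frac1{E_d(\mathcal I)}.
$$

*Proof.* After discarding repeated values, $\mathcal I$ is simple and has more than $d$ elements. Let $\Delta(S)$ be the product of $|\mu_i-\mu_l|$ over pairs $i<l$ in $S$. Choose $S$ of size $d$ to maximize $V(S)=\Delta(S)\prod_{i\in S}(1+\mu_i)$.

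For $\nu\in\mathcal I\setminus S$, $T=S\cup\{\nu\}$, and $i\in T$,

$$
|\ell_i^T(-1)|=\frac{V(T\setminus\{i\})}{\Delta(T)}\le\frac{V(S)}{\Delta(T)}=\frac1{|p_S(\mu_\nu)|}.
$$

Interpolating a polynomial that attains $E_d(\mathcal I)$ on $T$ gives $1\le(d+1)E_d(\mathcal I)/|p_S(\mu_\nu)|$, which is the first bound. For the second, choose $\nu$ to maximize $|p_S(\mu_\nu)|$. This maximum is at least $E_d(\mathcal I)$. ∎

The next lemma is the main estimate. Its left side is a square, whereas the scalar Lagrange polynomial appears on the right only to the first power.

**Lemma 3.** Let $S$ be a simple set of size $d=2t\ge2$, with $\sigma_i>0$ on $S$. Suppose that $(h_i)_{i\in S}$ is jointly Gaussian with covariance at least $\delta^2I$, and put $\Theta=4d^2/(\eta\delta^2)$. With probability at least $1-\eta$, both of the following hold.

(a) The map $q\mapsto(w_i^\top q(\mu_i))_{i\in S}$ is a bijection from $\mathbb P^2_{t-1}$ onto $\mathbb R^S$. Let $L_i$ be the preimage of the $i$th unit vector.

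(b) There are $\theta_{il}\ge0$ with $\sum_{i\ne l}\theta_{il}\le\Theta^2$ such that, for all $i\in S$ and $v\in\mathbb R^2$,

$$
\bigl(v^\top L_i(-1)\bigr)^2\le|\ell_i^S(-1)|\sum_{l\in S\setminus\{i\}}\theta_{il}\,\frac{|\mu_i-\mu_l|}{\sigma_i\sigma_l(1+\mu_l)}\,(v^\top Rw_l)^2.\tag{3.1}
$$

*Proof.* The data have the law of $h'+\delta g$, where $g$ is standard Gaussian and independent of $h'$. Conditioning on $h'$, we may assume that the $h_i$ are independent, with covariance $\delta^2I_2$.

*Solvability.* For a subset of $S$ of size $2t'$, the determinant of the corresponding map on $\mathbb P^2_{t'-1}$ is a polynomial in the $w_i$. If half of the $w_i$ equal $e_1$ and the others equal $e_2$, it is, up to sign, a product of two nonzero Vandermonde determinants. Hence almost surely all these maps are bijective and all $w_i$ are nonzero. This proves (a).

*Values at the nodes.* Fix $i\ne l$ and put $S'=S\setminus\{i,l\}$. By solvability on $S'$, there is a unique $2\times2$ matrix polynomial $P(\lambda)=\lambda^{t-1}I+\text{lower terms}$ with $w_\nu^\top P(\mu_\nu)=0$ for $\nu\in S'$. It does not depend on $h_i$ or $h_l$. Its determinant is monic of degree $2t-2$ and vanishes at the nodes of $S'$, so $\det P=\chi_{S'}$.

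The nonzero polynomial $P(\lambda)P(\mu_l)^{-1}Rw_l$ satisfies the homogeneous interpolation conditions on $S\setminus\{i\}$. It therefore equals $\tau_{il}L_i(\lambda)$, where

$$
\tau_{il}=h_i^\top B_{il}h_l\ne0,\qquad B_{il}=D_iP(\mu_i)P(\mu_l)^{-1}RD_l.
$$

Moreover,

$$
|\det B_{il}|=\sigma_i\sigma_l\left|\frac{\chi_{S'}(\mu_i)}{\chi_{S'}(\mu_l)}\right|=\sigma_i\sigma_l\left|\frac{\chi_S'(\mu_i)}{\chi_S'(\mu_l)}\right|.
$$

Define $\theta_{il}=|\det B_{il}|/\tau_{il}^2$. Since $L_i(\mu_l)=Rw_l/\tau_{il}$, we obtain

$$
\bigl(v^\top L_i(\mu_l)\bigr)^2=\theta_{il}\,\frac{(v^\top Rw_l)^2}{\sigma_i\sigma_l}\left|\frac{\chi_S'(\mu_l)}{\chi_S'(\mu_i)}\right|.\tag{3.2}
$$

*Interpolating the square.* The scalar polynomial $(v^\top L_i)^2$ has degree at most $2t-2$. It is therefore determined by the $2t-1$ values (3.2). The Lagrange weights for evaluating it at $-1$ are

$$
\ell_l^{S\setminus\{i\}}(-1)=\ell_i^S(-1)\,\frac{\chi_S'(\mu_i)}{\chi_S'(\mu_l)}\,\frac{\mu_i-\mu_l}{1+\mu_l}.
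$$

The derivative ratios cancel in absolute value, and (3.1) follows.

*The size of $\theta_{il}$.* Write $\theta_{il}=\delta^{-4}X_{il}^{-2}$, where

$$
X_{il}=(h_i/\delta)^\top C\,(h_l/\delta),\qquad C=B_{il}/|\det B_{il}|^{1/2}.
$$

Condition on the data in $S'$, so that $C$ is fixed. Put $a=\sqrt{2/\pi}$. A normal variable $G$ of unit variance and any mean satisfies $\Pr(|G|\le u)\le au$. Consequently,

$$
\mathbb E|G|^{-1/2}\le\int_0^\infty\min\{1,au^{-2}\}\,du=2\sqrt a.
$$

Let $G_1,G_2$ be the coordinates of $h_l/\delta$ in the right singular basis of $C$. They are independent normal variables of unit variance. Since $|\det C|=1$, we have $\|Ch_l/\delta\|^2\ge2|G_1G_2|$. Given $h_l$, the variable $X_{il}$ is normal with variance $\|Ch_l/\delta\|^2$. Thus

$$
\Pr(|X_{il}|\le u)\le au\,\mathbb E(2|G_1G_2|)^{-1/2}\le\frac{4a^2}{\sqrt2}\,u\le2u.
$$

It follows that $\mathbb E\min\{1,(uX_{il})^{-2}\}\le\int_0^12/(u\sqrt\zeta)\,d\zeta=4/u$. By Markov's inequality,

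$$
\Pr\Bigl(\sum_{i\ne l}X_{il}^{-2}>u^2\Bigr)\le\Pr\Bigl(\sum_{i\ne l}\min\{1,(uX_{il})^{-2}\}\ge1\Bigr)\le\frac{4d^2}{u}.
$$

Taking $u=4d^2/\eta$ completes the proof. ∎

## 4 A lower bound for deflation and restarting

We first allow randomness on only part of the spectrum. This form will be used again in Section 6.

**Proposition 4.** Let $\mathcal I$ be a nonempty index set and $\kappa_{\mathcal I}=\max_{i\in\mathcal I}(1+\mu_i)^{1/2}$. Let $f$ be a random vector for which $(h_i)_{i\in\mathcal I}$ is jointly Gaussian with covariance at least $\delta^2I$. Let $\mathcal Z$ consist of the vectors $(x,y)$ with $y_i=0$ for $i\in\mathcal I$. For each $j\ge0$, with probability at least $1-\eta$, every $z\in\mathcal Z+\mathcal W_j(f)$ satisfies

$$
\|f\|\,\|f-Kz\|\ge\frac{\eta\delta^2}{3(j+3)^2\kappa_{\mathcal I}^{5/2}}\,E_{j+3}(\mathcal I)^{1/2}.
$$

*Proof.* We may assume $E_{j+3}(\mathcal I)>0$. Put $t=\lceil j/2\rceil+1$, $d=2t\le j+3$, and $E=E_d(\mathcal I)\ge E_{j+3}(\mathcal I)$.

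Take $T$ from Lemma 2, and let $S$ now denote $T$ without its smallest node $\mu_*$. The remaining $d$ nodes are positive, and

$$
|\ell_i^S(-1)|=|\ell_i^T(-1)|\,\frac{\mu_i-\mu_*}{1+\mu_*}\le\frac{\mu_i}{E}.
$$

Apply Lemma 3 to $S$ with $v=e_1$. We have

$$
(e_1^\top Rw_l)^2=\mu_lb_l^2\le\mu_l\|f\|^2,\qquad \frac{\sigma_i\sigma_l|\mu_i-\mu_l|}{1+\mu_l}\le\frac{\kappa_{\mathcal I}^3}{2}.
$$

Summing (3.1) therefore gives

$$
\sum_{i\in S}\bigl(e_1^\top L_i(-1)\bigr)^2\le\frac{\kappa_{\mathcal I}^3\|f\|^2\Theta^2}{2E}.\tag{4.1}
$$

Now let $z=(x,y)\in\mathcal Z+\mathcal W_j(f)$. Its part in $\mathcal Z$ does not affect $s_i(y)$ for $i\in S$. By Proposition 1(a), there is $q\in\mathbb P^2_{t-1}$ with $q(-1)=\xi$ and $w_i^\top q(\mu_i)=s_i(y)$ on $S$. Hence $q=\sum_{i\in S}s_i(y)L_i$, and

$$
1=\sum_{i\in S}s_i(y)\,e_1^\top L_i(-1).
$$

The Cauchy–Schwarz inequality, (2.2), and (4.1) yield

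$$
1\le\frac{\kappa_{\mathcal I}^5\Theta^2\|f\|^2\|f-Kz\|^2}{2E}.
$$

The assertion follows from the value of $\Theta$ and $\sqrt8<3$. ∎

The next theorem covers TriCG, TriMR, and TriCG-DR with any restart parameters, with or without exact deflation. It requires no gap between singular values.

**Theorem 5.** Assume (G), and fix $j\ge0$ and $0\le k<n$. With probability at least $1-\eta$, every $z\in\mathcal Z_k+\mathcal W_j(f)$ satisfies

$$
\varrho(z)\ge\frac{\eta}{3(j+3)^2\kappa_k^{5/2}\,\omega}\,\bigl(E_{j+3}^{(k)}\bigr)^{1/2}.
$$

*Proof.* Apply Proposition 4 with $\mathcal I=\{k+1,\dots,n\}$, and divide by $\|f\|^2$. ∎

The Schur complement method passes this barrier without knowing any singular vector.

**Corollary 6.** On the event of Theorem 5, every $z\in\mathcal Z_k+\mathcal W_j(f)$ satisfies

$$
\varrho(z^{\rm S}_{j+k+3})\le\frac{9(j+3)^4\kappa_k^6\,\omega^2}{\eta^2}\,\varrho(z)^2.
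$$

*Proof.* Multiply a polynomial attaining $E^{(k)}_{j+3}$ by $\prod_{i\le k}(\mu_i-\lambda)/(1+\mu_i)$. This factor equals $1$ at $-1$, vanishes at $\mu_1,\dots,\mu_k$, and has modulus at most $1$ at the other nodes. Together with (2.3), this gives

$$
E_{j+k+3}\le E^{(k)}_{j+3},\qquad \varrho(z^{\rm S}_{j+k+3})\le\kappa_kE^{(k)}_{j+3}.\tag{4.2}
$$

Now use Theorem 5. ∎

## 5 A matching upper bound for TriCG

For the converse we need a separation assumption:

**(S)** For some $0<\gamma\le1$, we have $\mu_i-\mu_{i+1}\ge\gamma$ for $1\le i\le n$, where $\mu_{n+1}=0$.

In the following bound, the power of $\gamma$ does not grow with the number of steps.

**Theorem 7.** Assume (G) and (S), and fix $3\le j\le n$. With probability at least $1-\eta$,

$$
\kappa^{-1}\varrho(z_j^{\rm CG})\le\varrho(z_j^{\rm MR})\le\frac{6j^{5/2}\kappa^{7/2}\,\omega}{\gamma^{3/4}\eta}\,E_{j-2}^{1/2}.
$$

*Proof.* When all $b_i=c_i=1$, the generators of $\mathcal U_n$ and $\mathcal V_n$ contain a nonsingular Vandermonde matrix in the $\sigma_i$. Thus these spaces almost surely have dimension $n$, and the iterates are defined. The first inequality is (2.1).

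Let $d=2t$ be the even member of $\{j-2,j-1\}$, so that $2\le d<n$. Take $S$ from Lemma 2 with $\mathcal I=\{1,\dots,n\}$, and work on the event of Lemma 3. Define

$$
q(\lambda)=\xi-(1+\lambda)\sum_{i\in S}\frac{w_i^\top\xi}{1+\mu_i}L_i(\lambda)\in\mathbb P_t^2.
$$

Then $q(-1)=\xi$, and $w_i^\top q(\mu_i)=0$ for $i\in S$. Hence $q(\mu_i)=a_iRw_i$ for some scalars $a_i$.

We first bound these scalars. The polynomial $\det[q,L_i]$ has degree at most $d-1$. It vanishes at $\mu_l$ for $l\in S\setminus\{i\}$, because both columns are orthogonal to $w_l$. At $\mu_i$ it equals $-a_i$. Therefore $\det[q,L_i]=-a_i\ell_i^S$, and evaluation at $-1$ gives

$$
a_i^2\,\ell_i^S(-1)^2=\bigl((R\xi)^\top L_i(-1)\bigr)^2.
$$

Use (3.1) with $v=R\xi$, together with

$$
(\xi^\top w_l)^2\le2(1+\mu_l)\|f\|^2,\qquad \frac{|\mu_i-\mu_l|}{\sigma_i\sigma_l}\le\frac{\sigma_1}{\sigma_n}\le\kappa\gamma^{-1/2}.
$$

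This yields

$$
\sum_{i\in S}a_i^2|\ell_i^S(-1)|\le2\kappa\gamma^{-1/2}\|f\|^2\Theta^2.\tag{5.1}
$$

Next, the scalar polynomial $\|q(\lambda)\|^2$ has degree at most $d$. Interpolating it at $-1$ and the nodes of $S$ gives

$$
\|q(\lambda)\|^2=p_S(\lambda)\Bigl(2-\sum_{i\in S}\frac{1+\lambda}{\lambda-\mu_i}\,\ell_i^S(-1)\,a_i^2\|w_i\|^2\Bigr).
$$

Note that $\sum_i\|w_i\|^2\le\kappa^2\|f\|^2$. For $\nu\notin S$, assumption (S), Lemma 2, and (5.1) imply

$$
\|q(\mu_\nu)\|^2\le2(d+1)E_d\bigl(1+\kappa^5\gamma^{-3/2}\|f\|^4\Theta^2\bigr)\le\frac{34\,j^5\kappa^5\omega^2}{\gamma^{3/2}\eta^2}\,E_{j-2}.
$$

Proposition 1(b) now provides $z\in\mathcal W_{d+1}(f)\subseteq\mathcal W_j(f)$ with $\varrho(z)^2\le\kappa^2\max_{\nu\notin S}\|q(\mu_\nu)\|^2$. The result follows from $\sqrt{34}<6$. ∎

For square $A$, the scalar polynomial argument in [6, proof of Theorem 5.1] gives $\varrho(z_{2j}^{\rm MR})\le E_j$. Since $E_{2j}^{1/2}\le E_j$, Theorem 7 is at least as strong, apart from its prefactor and shift of index. Combined with Theorem 5, it determines the convergence curve.

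**Corollary 8 (square-root law).** There is an absolute constant $C_0$ with the following property. Assume (G) and (S), and put $\Gamma=(n\kappa\omega/(\gamma\eta))^{C_0}$. With probability at least $1-\eta$, the following hold simultaneously.

(a) For all $3\le j\le n-4$,

$$
\Gamma^{-1}E_j^{1/2}\le\varrho(z_j^{\rm CG})\le\Gamma E_j^{1/2},\qquad \Bigl|\log\varrho(z_j^{\rm CG})-\tfrac12\log\varrho(z_j^{\rm S})\Bigr|\le\log\Gamma.
$$

(b) For all $j,k\ge0$ with $3\le j+k\le n-4$, and all $z\in\mathcal Z_k+\mathcal W_j(f)$,

$$
\varrho(z^{\rm CG}_{j+k})\le\Gamma\,\varrho(z).
$$

*Proof.* Write $\lesssim$ for an inequality up to a fixed power of $n\kappa\omega/(\gamma\eta)$.

We first compare consecutive values of $E_i$. For $1\le i\le n-2$, take $T$ from Lemma 2 with $d=i$, and choose $\nu\notin T$. By (S),

$$
|\ell_l^{T\cup\{\nu\}}(-1)|\le\frac{\kappa^2}{\gamma E_i},\qquad l\in T.
$$

Let $p$ attain $E_{i+1}$. Interpolating $p-p(\mu_\nu)$ on $T\cup\{\nu\}$ gives

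$$
1\le E_{i+1}\Bigl(1+\frac{2(i+1)\kappa^2}{\gamma E_i}\Bigr).
$$

Since $E_i\le1$, it follows that $E_i\le3n\kappa^2\gamma^{-1}E_{i+1}$.

Apply Theorems 5 and 7 to all indices in question, each time with failure probability $\eta/(3n^2)$. Outside an event of probability at most $2\eta/3$,

$$
\varrho(z_j^{\rm CG})\lesssim E_{j-2}^{1/2}\lesssim E_j^{1/2}\lesssim E_{j+3}^{1/2}\lesssim\varrho(z_j^{\rm CG}).
$$

Each $c_i-\sigma_ib_i$ is normal with variance at least $\delta^2$. With probability at least $1-\eta/3$, all of them have modulus at least $\eta\delta/(3n)$. Then (2.3) gives

$$
\frac{\eta}{3n\sqrt\omega}\,E_j\le\varrho(z_j^{\rm S})\le\kappa E_j,
$$

which completes (a). For (b), use (4.2):

$$
\varrho(z^{\rm CG}_{j+k})\lesssim E_{j+k+3}^{1/2}\le\bigl(E^{(k)}_{j+3}\bigr)^{1/2}\lesssim\varrho(z).\qquad∎
$$

## 6 Multiple right-hand sides

D-TriCG [5, Section 6] takes $k$ pairs of vectors from an earlier solve and forms $Z=\operatorname{diag}(U_k,V_k)$. It then runs TriCG from the initial guess $Z(Z^\top KZ)^{-1}Z^\top f$, a linear function of $f$ of rank at most $2k$. The next theorem allows any such function, so the accuracy of the stored vectors plays no role. If they come from earlier right-hand sides that are independent of $f$, we condition on those right-hand sides.

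**Theorem 9.** Assume (G). Let $Y$ be a fixed matrix of rank at most $2k<n$, and put $z_0=Yf$ and $r_0=f-Kz_0$. There is a set $\mathcal I$ of at least $n-2k$ indices, depending only on $K$ and $Y$, with the following property. For each $j\ge0$, with probability at least $1-\eta$, every $z\in z_0+\mathcal W_j(r_0)$ satisfies

$$
\|r_0\|\,\|f-Kz\|\ge\frac{\eta\delta^2\,E_{j+3}(\mathcal I)^{1/2}}{3(j+3)^2\kappa^{5/2}\bigl(1+2k(m+n)\bigr)}.
$$

*Proof.* The case $Y=0$ follows from Proposition 4. Otherwise write $KY=X_1X_2^\top$, where $X_2$ has full column rank and at most $2k$ columns.

We use a maximal volume argument, as in [8]. Choose a row set $F$ for which $(X_2)_F$ is square and has maximal absolute determinant. After a change of factorization, $(X_2)_F=I$. By Cramer's rule, all entries of $X_2$ then have modulus at most $1$.

Let $u$ vanish on $F$, and put $v=u-X_2X_1^\top u$. Then

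$$
u^\top r_0=v^\top f,\qquad v_F=-X_1^\top u,\qquad u_{F^c}=v_{F^c}-(X_2)_{F^c}v_F.
$$

The last identity gives $\|u\|^2\le(1+2k(m+n))\|v\|^2$. Consequently,

$$
\operatorname{Var}(u^\top r_0)\ge\delta^2\|v\|^2\ge\frac{\delta^2\|u\|^2}{1+2k(m+n)}.
$$

Let $\mathcal I$ consist of the indices $i\le n$ for which neither the position of $b_i$ nor that of $c_i$ belongs to $F$. Then $|\mathcal I|\ge n-2k$. Apply Proposition 4 to the right-hand side $r_0$, with $\delta^2$ replaced by $\delta^2/(1+2k(m+n))$. ∎

**Remark 10.** Du and Fan also suggest reorthogonalizing against the stored vectors. If these are inexact, the result is the gSSY process for the compression of $A$ to their orthogonal complements. The right-hand side of the compressed system is the component of $f$ orthogonal to $Z$ plus a linear function of $Z^\top f$, so it satisfies (G). Its residual is a projection of the residual of (1.1). Theorem 5, applied to the compressed system and its singular values, therefore bounds this variant too.

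## 7 Examples

The first example makes the rates explicit. The other two show that (G) and (S) cannot be omitted.

**Example 1.** Let $\mu_{k+1}>0$ and $\zeta=(\kappa_k-1)/(\kappa_k+1)$. Suppose that $\mu_{k+1},\dots,\mu_n$ include the $j+4$ extreme points of the Chebyshev polynomial of degree $j+3$ on $[0,\mu_{k+1}]$. By alternation,

$$
E_{j+3}^{(k)}=\frac{2}{\zeta^{j+3}+\zeta^{-j-3}}\ge\zeta^{j+3}.
$$

The lower bound of Theorem 5 is then of order $\zeta^{j/2}$. For $k=0$, this is the rate of the upper bound in [6, Theorem 5.1]. In contrast, (2.3) gives $\varrho(z^{\rm S}_{j+k})\le2\kappa_k\zeta^j$.

**Example 2.** Let $A$ be square and nonsingular, with at least six distinct singular values. For $c\ne0$, choose $b=A^{-\top}(2I+A^\top A)c$. The solution is $y=c$, $x=b-Ac$, which lies in $\mathcal W_2(f)$, although $E_5>0$. Thus the lower bound cannot hold for every right-hand side.

**Example 3.** Let $n=2d\ge8$, and let $A$ have $d$ distinct positive singular values, each occurring twice. Then $E_d=0$. Under (G), the two vectors $w_i$ at each node are almost surely linearly independent. If $\mathcal W_j(f)$ contains the solution, the nonzero polynomial $q$ of Proposition 1(a) must therefore vanish at all $d$ nodes. This requires $\lceil j/2\rceil\ge d$. For $d+2\le j\le2d-2$, the minimal residual is thus positive while $E_{j-2}=0$, so Theorem 7 fails without (S).

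## 8 Concluding remarks and future work

For Gaussian right-hand sides in exact arithmetic, the gSSY spaces themselves limit the relative residual to about the square root of the Schur complement factor. No restart strategy removes this limit, and exact deflation only deletes the deflated singular values from it. Under (S), plain TriCG already reaches the limit up to a polynomial factor.

The Schur complement iteration escapes the limit because it applies $A^\top$ to the result of its product with $A$. The two products in a gSSY step are independent. They can run concurrently, so our comparison concerns total work and not parallel time.

The prefactors have not been optimized, and they can exceed the reciprocal of a practical tolerance. The results also exclude rounding errors, so they do not contradict the speedups measured in [5]. It remains open to find the smallest prefactors, and to decide whether a comparable law holds in finite precision.
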